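# Why Exponential Decay: The Base Is an Approximation Ratio on I.I.D. Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HeavyGuardian protects hot items by decrementing a count $C$ only with probability $b^{-C}$. The base $b$ was chosen by experiment. We ask what this base means, and whether the decay should be exponential at all. We answer both questions for i.i.d. streams and buckets with a fixed number of cells, as the largest item probability $p$ tends to $0$.

The base is exactly an approximation ratio. With high probability, the eventual king of a bucket is within any fixed factor larger than $b$ of the hottest item, and this fails for every factor smaller than $b$. For a nonincreasing decay function $d(C)\to0$, the ratio is $\limsup d(C)^{-1/C}$. Under exponential decay, securing such an item takes $p^{-1/2}\exp(\ln^2(1/p)/(2\ln b))$ arrivals in the worst case, up to logarithmic factors. This is optimal, up to a factor polynomial in $1/p$, among all rules of ratio $b$ that store one ID, test it only for equality, and forget everything on eviction. Finally, we show that HeavyGuardian's guarantee covers only one cell per bucket, and that decaying a random cell extends it to every cell.

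## 1. INTRODUCTION

### 1.1 Background and Motivation

A data structure for hot items must decide when a stored item should give way to a new one. HeavyGuardian [1] uses *exponential decay*. When an unrecorded item meets a full bucket, the smallest count $C$ is decremented with probability $b^{-C}$, and the cell changes hands when its count reaches zero. The same technique is used in HeavyKeeper [2] and Cuckoo Heavy Keeper [3].

The analysis in [1] leaves two things unexplained.

1. Its error bound assumes that the cells of a bucket hold the hottest items mapped there. But decay eventually protects whichever items happen to be stored, so mistakes can last forever.
2. It gives no reason for the shape of the decay function, and the value $b=1.08$ comes from a parameter sweep.

This leads to our question: *how hot are the items that end up guarded, and is exponential decay the right way to select them?*

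### 1.2 Our Answer

Consider one bucket that receives i.i.d. arrivals, and call the probability of an item its *rate*. An item of rate $a$ that enters a single cell stays forever with probability $1/\Phi(1/a-1)$, where

$$\Phi(x)=\sum_{k\ge0}b^{-k(k+1)/2}x^k,\qquad\text{so that}\qquad \Phi(bx)=1+x\,\Phi(x).$$

The identity explains the role of $b$. The hottest item, of rate $p$, is outnumbered about $1/p$ to one. An item that is $b$ times colder is about $1/p$ times less likely to survive. The two effects cancel exactly at ratio $b$.

The same balance explains why the decay should be exponential. Any rule that has ratio $b$ and forgets on eviction must lose a factor of about $1/p$ in survival probability each time the rate is divided by $b$. Exponential decay loses that much and no more.

### 1.3 Main Contributions

1. We determine the approximation ratio of every nonincreasing decay function that tends to zero, for every bucket size.
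2. We determine how long exponential decay takes, and prove a matching lower bound for single-ID rules that forget on eviction.
3. We show that the assumption made in [1] can fail in all cells but one. A small change of the algorithm restores it up to any factor larger than $b$.

**Table 1: Main results.** Streams are i.i.d., the number of cells $\lambda$ is fixed, and $p\to0$.

| Question | Answer | Theorem |
|---|---|---|
| Ratio of exponential decay | $b$ | 1, 3 |
| Ratio of a decay function $d$ | $\limsup d(C)^{-1/C}$ | 3 |
| Worst-case time of exponential decay, up to logarithmic factors | $T_b(p)=p^{-1/2}e^{\ln^2(1/p)/(2\ln b)}$ | 4 |
| Cells with a guarantee when the weakest cell decays | $1$ | 5 |
| Cells with a guarantee when a random cell decays | $\lambda$ | 6 |
| Time of any forgetful single-ID rule of ratio $b$ | at least $p^{O(1)}T_b(p)$ | 7 |

These results concern long streams. For $b=1.08$, the value $T_b(0.1)$ already exceeds $10^{15}$. We therefore do not claim to explain the experiments of [1], and we make no claim about adversarial arrival orders.

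## 2. BACKGROUND

### 2.1 Heavy Hitter Detection

In constant space, Misra–Gries [4] and Space-Saving [5] find items that carry a constant share of the $\ell_1$ norm of the frequency vector. BPTree [6] does so for the $\ell_2$ norm. These guarantees hold in any arrival order, but they say nothing about an item that is merely twice as frequent as each of many others. Our guarantee covers such an item, at the price of a long i.i.d. stream.

The bounds for exponential decay in [1–3] concern additive errors $\epsilon N$, or items of frequency at least $\phi N$, in a stream of length $N$. They do not give a ratio between the selected item and the hottest one.

### 2.2 Hot Items in Stochastic Streams

The closest work is by Ben Mazziane, Vinay Kumar and Marfoq [7]. They derive the limiting behavior of Elastic Sketch on random stationary streams, including the probability that each item finally occupies a bucket. Our Theorem 2 is the analogous formula for exponential decay. Ben Basat et al. [8] analyze randomized admission on i.i.d. Zipf streams. In their algorithm, a new item inherits the count of the evicted one.

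Finding the mode in small space is not itself new. Ferrère, Henzinger and Kragl [9] find it in the limit with a constant number of counters, using a block length that grows throughout the stream. Our lower bound concerns rules that carry only a bounded amount of information across evictions. It is in the spirit of finite-memory learning [10].

Two tools below are classical: the scale function of a birth-and-death chain [11], and the functional equation of the partial theta function $\Phi$.

## 3. THE GUARDIAN BUCKET

### 3.1 Basics

#### 3.1.1 Data Structure

We study the heavy part of one bucket of the basic HeavyGuardian, which the light part does not affect. It has $\lambda\ge1$ cells, each storing a full ID and an unbounded count.

Arrivals are independent draws from items $e_1,\dots,e_M$ with rates $p=p_1\ge\dots\ge p_M>0$, where $M>\lambda$. A *decay function* is a nonincreasing map $d:\{1,2,\dots\}\to(0,1]$ that tends to $0$. Exponential decay is $d(C)=b^{-C}$ with $b>1$.

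#### 3.1.2 Operations

All cells start empty. Inserting an item $e$ has three cases.

**Case 1:** $e$ is *resident*, meaning that some cell stores it. Its count is incremented.

**Case 2:** $e$ is not resident and some cell is empty. Then $e$ is stored there with count $1$.

**Case 3:** $e$ is not resident and the bucket is full. The *weakest* cell is the one with the smallest count $C$, with ties going to the lowest index. Its count is decremented with probability $d(C)$. If the count reaches $0$, its item is evicted and $e$ is stored with count $1$.

Storing an ID is an *admission*. An admission is *permanent* if that item is never evicted afterwards.

### 3.2 Optimization: Decaying a Random Cell

In the *random-cell variant*, Case 3 acts on a uniformly random cell instead of the weakest one. This variant is used only in Section 5.2.

## 4. MATHEMATICAL ANALYSIS

In this section, we first bound survival probabilities, then derive the approximation ratio, and finally bound the time. Hidden constants may depend on $\lambda$, $d$ and the ratio under discussion, but never on the distribution.

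### 4.1 Survival Probabilities

Let $D_0=1$ and $D_k=d(1)\cdots d(k)$. For $x>0$, define

$$\Phi_H(x)=\sum_{k=0}^{H-1}D_kx^k,\qquad \Phi(x)=\sum_{k\ge0}D_kx^k,$$

with $\Phi_0=0$. The series converges because $d\to0$.

**LEMMA 1.** *Let $Z$ be a process on the nonnegative integers, stopped at $0$. Given the past and $Z=c\ge1$, it increases by $1$ with probability $u$, decreases by $1$ with probability $v\,d(c)$, and otherwise stays. Here $u$ and $v$ may depend on the past.*

*(a) If always $v\le xu$, then from $c$ it avoids $0$ forever with probability at least $\Phi_c(x)/\Phi(x)$.*

*(b) If $v\ge xu$ whenever $Z<H$, then from $1$ it reaches $H$ with probability at most $1/\Phi_H(x)$.*

*(c) Let $d(c)=b^{-c}$. If $v\ge\mu>0$ and $u\le\mu b^{-(H+1)/2}$ whenever $Z<H$, then from $1$ it reaches $\{0,H\}$ in expected time at most $bH/\mu$.*

PROOF. At $Z=c$, the expected change of $\Phi_Z(x)$ is $D_cx^{c-1}(xu-v)$. In (a), $\Phi_Z(x)$ is therefore a submartingale that is bounded by $\Phi(x)$ and vanishes at $0$. In (b), it is a nonnegative supermartingale until $Z=H$, and it starts at $1$. Optional stopping gives both claims.

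For (c), let $y=b^{(H+1)/2}$ and $\delta_H=0$, and let $\delta_c=b^c(1/\mu+\delta_{c+1}/y)$ for $1\le c<H$. At such a $c$, the expected change of $\delta_1+\dots+\delta_Z$ is $u\delta_{c+1}-vb^{-c}\delta_c\le-1$. So the expected time is at most

$$\delta_1=\frac b\mu\sum_{k=1}^{H-1}\left(b^{(k+2)/2}/y\right)^{k-1}\le\frac{bH}{\mu}.\qquad\square$$

We apply Lemma 1 to two processes, treating an eviction as a move to $0$.

- **The count of one resident.** Here $u$ is its rate and $v\le1$.
- **The minimum count of a full bucket, from one admission to the next.** It starts at $1$. Here $u$ is at most the largest resident rate, and $v$ is the total rate of the non-residents.

**LEMMA 2.** *(a) If $x\,d(H)\le\eta\le1/2$, then $\Phi(x)\le(1+2\eta)\Phi_H(x)$.*

*(b) For exponential decay, $\Phi(bx)=1+x\Phi(x)$, and $\Phi(b^{1+s}x)\ge x^{1+s}\Phi(x)$ for all $s\ge0$.*

*(c) For exponential decay and $x\ge1$, $\Phi(x)=\Theta\big(x^{-1/2}e^{\ln^2x/(2\ln b)}\big)$. In particular, $\Phi(1/p)/p=\Theta(T_b(p))$.*

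PROOF. (a) From index $H$ on, each term is at most $\eta$ times the previous term.

(b) The identity follows from $D_kb^k=D_{k-1}$. The function $t\mapsto\ln\Phi(e^t)$ is convex, so

$$\Phi(b^{1+s}x)/\Phi(x)\ge(\Phi(bx)/\Phi(x))^{1+s}\ge x^{1+s}.$$

(c) Put $\ell=\ln b$ and $k_0=(\ln x)/\ell-1/2$. The $k$th term is $e^{\ell k_0^2/2}e^{-\ell(k-k_0)^2/2}$. The second factors sum to $\Theta(1)$, since $k_0\ge-1/2$. $\square$

**LEMMA 3.** *If a full bucket has counts $C_1,\dots,C_\lambda$ and all resident rates are at least $1/x$, then*

$$\Pr\{\text{no further admission}\}\ge\prod_i\frac{\Phi_{C_i}(x)}{\Phi(x)}.\tag{1}$$

*Almost surely there are finitely many admissions, and a final resident $e_i$ has count $(p_i+o(1))t$ after $t$ arrivals.*

PROOF. An arrival changes at most one count, and each factor in (1) has nonnegative expected change. So the product, stopped at the next eviction, is a submartingale in $[0,1]$ that vanishes on eviction. This proves (1).

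Taking $x=1/p_M$, every admission that leaves the bucket full is the last one with probability bounded away from zero. Hence there are finitely many admissions.

Whenever a full bucket has a count of at most $K$, an eviction follows within $K$ arrivals with probability bounded away from zero. So all final counts tend to infinity. The decay probability then tends to zero, and the strong law for bounded martingale differences gives the last claim. $\square$

The *king* is the resident with the largest count. By Lemma 3, its rate is eventually the largest rate among the final residents. We denote this rate by $p_{\rm king}$.

An admission is *open for $e$* if $e$ is not resident just before it.

**LEMMA 4.** *Let $e$ have rate $a$. In expectation, $e$ is admitted at most $\Phi(1/a)$ times, and at most $\Phi(1/a)/a$ admissions are open for $e$. The number of admissions that leave $e$ absent is at most the number open for $e$.*

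PROOF. By Lemma 1(a), each admission of $e$ is permanent with conditional probability at least $1/\Phi(1/a)$. At most one of them is permanent, which gives the first bound.

Whether a non-resident arrival is admitted does not depend on its identity. So an open admission admits $e$ with conditional probability at least $a$, which gives the second bound.

An admission that leaves $e$ absent is either an open admission of another item or an eviction of $e$. Each eviction of $e$ can be charged to the preceding admission of $e$, which is open. $\square$

### 4.2 Proof that the Base Is the Ratio

**THEOREM 1.** *Under exponential decay, for every $\lambda$, every distribution and every $s>0$,*

$$\Pr\left\{p_{\rm king}\le\frac{p}{b^{1+s}+\lambda p}\right\}\le p^{\,s}.$$

PROOF. We first allow any decay function. Let $q<\min(p,1/\lambda)$, and call an item *cold* if its rate is at most $q$.

An admission that leaves the bucket full of cold items leaves $e_1$ absent. By Lemma 4, there are at most $\Phi(1/p)/p$ such admissions in expectation. After each of them, the minimum count has $u\le q$ and $v\ge1-\lambda q$. Lemma 1(b) gives

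$$\Pr\{\text{at some time every cell holds a cold item with count}\ge H\}\le\frac{\Phi(1/p)}{p\,\Phi_H(1/q-\lambda)}.\tag{2}$$

Final counts tend to infinity, so letting $H\to\infty$ gives

$$\Pr\{p_{\rm king}\le q\}\le\frac{\Phi(1/p)}{p\,\Phi(1/q-\lambda)}.\tag{3}$$

Now take $q=p/(b^{1+s}+\lambda p)$, so that $1/q-\lambda=b^{1+s}/p$, and apply Lemma 2(b). $\square$

The bound does not depend on the number of items. For one cell, we can also give the exact law and treat the ratio $b$ itself.

**THEOREM 2.** *Let $\lambda=1$ and $x_i=1/p_i-1$. For any decay function, the final resident is $e_i$ with probability proportional to*

$$W_i=\frac{p_i(1-p_i)}{\Phi(x_i)-p_i}.$$

*Under exponential decay, $\Pr\{p_{\rm king}\le p/b\}\le1/(2-p)$.*

PROOF. The count of $e_i$ has $v=x_iu$. By Lemmas 1 and 3, an admission of $e_i$ is permanent with probability exactly $\pi_i=1/\Phi(x_i)$. Let $N_i$ be the expected number of admissions of $e_i$, which is finite by Lemma 4. Then

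$$N_i=p_i+p_i\sum_{j\ne i}\frac{N_j(1-\pi_j)}{1-p_j}.$$

Adding the missing term $j=i$ to both sides gives $N_i(1-p_i\pi_i)/(1-p_i)=Ap_i$, with $A$ independent of $i$. So $e_i$ is the final resident with probability $N_i\pi_i=AW_i$.

If $p_i\le p/b$, then $x_i\ge bx_1$, and Lemma 2(b) gives $\Phi(x_i)-p_i\ge x_1\Phi(x_1)$. These items therefore have total weight at most $(1-p)/(x_1\Phi(x_1))=p/\Phi(x_1)$. Since $W_1\ge p(1-p)/\Phi(x_1)$, the bound follows. $\square$

### 4.3 The Ratio of a General Decay Function

To prove sharpness, we show that all cells but one are taken early, before the decay can distinguish hot items from cold ones. Fix $H\ge2$. For a full bucket, define

$$\Psi=\sum_i\min(C_i,H)-\min_i\min(C_i,H).$$

This potential has three properties.

- It never decreases. An increment raises the minimum by no more than the sum, a decay lowers both equally, and a replacement leaves the counts unchanged.
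- It increases by $1$ when a cell other than the weakest, with count below $H$, is incremented.
- It is at most $(\lambda-1)H$, with equality exactly when at least $\lambda-1$ cells have count at least $H$.

Let $\sigma$ be the first time that the bucket is full and $\Psi=(\lambda-1)H$. From then on, any cell with count below $H$ is the weakest.

**LEMMA 5.** *Suppose that $\lambda p\le1/2$ and all rates are at least $q$. Let $G$ be a set of items of total rate $g$. The probability that some item of $G$ reaches count $2$ by time $\sigma$ is $O(gpH/q)$.*

PROOF. The bucket fills in expected time at most $2\lambda$. From then until $\sigma$, each arrival increases $\Psi$ with probability at least $q$. Hence $E\sigma\le2\lambda+\lambda H/q$.

The probability that an item of $G$ takes an empty cell is at most $2\lambda g$. By the tie-breaking rule, an item admitted by replacement remains the weakest while its count is $1$. It therefore reaches $2$ before eviction with probability at most $2p/d(1)$. The expected number of arrivals from $G$ up to time $\sigma$ is $g\,E\sigma$. So the total probability is at most $2\lambda g+2pg\,E\sigma/d(1)=O(gpH/q)$. $\square$

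For fixed $\rho>1$, the *two-level distribution* has $n$ items of rate $q=1/(n+\rho)$ and one item $e_1$ of rate $p=\rho q$. Take $n$ large enough that $\lambda p\le1/2$. Let $y=1/p-\lambda$, and let $A_t$ count the admissions of $e_1$ at times in $(\sigma,t]$. For every $t\le\infty$,

$$\Pr\{e_1\text{ is permanently admitted by time }t\}\le O(pH)+\frac{1+EA_t}{\Phi_H(y)}.\tag{4}$$

Indeed, by Lemma 5, $e_1$ is absent or has count $1$ at time $\sigma$, except with probability $O(pH)$. After $\sigma$, its count has $u=p$ and $v\ge1-\lambda p$ while it is below $H$. A permanent item must reach $H$, so Lemma 1(b) gives (4).

**THEOREM 3.** *Fix $\lambda$ and a decay function $d$, and let $\beta=\limsup_{C\to\infty}d(C)^{-1/C}\in[1,\infty]$.*

*(a) If $\rho>\beta$, then $\Pr\{p_{\rm king}\le p/\rho\}\to0$ as $p\to0$, uniformly over distributions.*

*(b) If $1<\rho<\beta$, there are distributions with $p\to0$ on which $\Pr\{p_{\rm king}=p/\rho\}\to1$.*

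PROOF. (a) Choose $\beta<R<R'<\rho$. Let $x=1/p$ and $K=\lfloor\log_R(x/2)\rfloor$. For small $p$ we have $d(K)\ge R^{-K}$, so $x\,d(k)\ge2$ for all $k\le K$. The terms of $\Phi(x)$ with index below $K$ then sum to at most the term with index $K$. Therefore

$$\Phi(R'x)\ge(R')^K\,\Phi(x)/2.$$

Also $\rho x-\lambda\ge R'x$ for small $p$. By (3), the probability is at most $2x/(R')^K=O(x^{1-\log_RR'})$, which tends to $0$.

(b) Choose $\rho<R<\beta$, and let $H\to\infty$ along integers with $d(H)\le R^{-H}$. Use the two-level distribution with $n=\lfloor R^H/2-\rho\rfloor$, and put $x=1/q$. Then $p=\Theta(R^{-H})$, and $\Phi(x)\le2\Phi_H(x)$ by Lemma 2(a).

After any admission later than $\sigma$, one count is $1$ and the others are at least $H$. By (1), that admission is the last one with probability at least $2^{-\lambda}/\Phi_H(x)$. Each admission admits $e_1$ with conditional probability at most $2p$. Hence $EA_\infty\le2^{\lambda+1}p\,\Phi_H(x)$. Moreover,

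$$\frac{\Phi_H(x)}{\Phi_H(y)}\le\left(\frac xy\right)^H=\left(\frac{\rho}{1-\lambda p}\right)^H=O(\rho^H).$$

By (4), $e_1$ is a final resident with probability at most $O(pH)+1/(d(1)y)+O((\rho/R)^H)$, which tends to $0$. $\square$

Thus exponential decay has ratio exactly $b$, whatever the bucket size. Polynomial decay has ratio $1$, and $d(C)=b^{-C^2}$ has no finite ratio.

### 4.4 The Time Bound

**THEOREM 4.** *Fix $\lambda$, exponential decay with base $b$, and $\rho>b$. Let $\tau$ be the time of the first permanent admission of an item of rate greater than $p/\rho$, or $\infty$ if there is none. As $p\to0$:*

*(a) $\Pr\{\tau\le T_b(p)\ln^2(1/p)\}\to1$, uniformly over distributions.*

*(b) On the two-level distribution, $\Pr\{\tau\le T_b(p)/\ln(1/p)\}\to0$.*

PROOF. Let $q=p/\rho$ and $H=\lfloor\frac32\log_b(1/p)\rfloor$. Then $d(H)/q=O(\sqrt p)$, and Lemma 2(a) gives

$$\Phi_H(x)\ge(1-O(\sqrt p))\,\Phi(x)\qquad\text{for all }x\le1/q.\tag{5}$$

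(a) Let $\theta$ be the first time that $e_1$ has count $H$, or that the bucket is full with all counts at least $H$. Every admission before $\theta$ falls under one of four cases.

**Case 1:** It fills an empty cell. There are at most $\lambda$ of these.

**Case 2:** It is open for $e_1$. By Lemma 4, the expected number is at most $\Phi(1/p)/p$.

**Case 3:** It evicts $e_1$. By Lemma 4, the expected number is at most $\Phi(1/p)$.

**Case 4:** It evicts another item while $e_1$ is resident. Then $e_1$ has count below $H$ and is not the weakest. Every arrival in such a state increases $\Psi$ with probability at least $p$. So the expected number of such arrivals is at most $\lambda H/p$.

By Lemma 2(c), the expected total is $O(T_b(p))$.

Now apply Lemma 1(c) to the minimum count with $\mu=1/2$. Its hypotheses hold for small $p$, because $u\le p$ and $b^{-(H+1)/2}\ge p^{3/4}/\sqrt b$. So an admission that leaves the bucket full is followed, within expected time $2bH$, by another admission or by a minimum count of $H$. Hence $E\theta=O(T_b(p)\ln(1/p))$. By Markov's inequality, $\theta\le T_b(p)\ln^2(1/p)$ with probability $1-o(1)$.

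Choose $s>0$ with $b^{1+s}<\rho$. For small $p$, we have $1/q-\lambda\ge b^{1+s}/p$. By (5) and Lemma 2(b), the right side of (2) is then $O(p^s)$. Outside the event in (2), some resident at time $\theta$ has rate greater than $q$ and count at least $H$. By Lemma 1(a) and (5), such a resident stays forever with probability $1-O(\sqrt p)$.

(b) Only $e_1$ has rate greater than $p/\rho$. In (4) we have $EA_t\le pt$. By (5) and Lemma 2(c), $\Phi_H(1/p-\lambda)=\Theta(pT_b(p))$. So the probability is $o(1)+O(t/T_b(p))$. $\square$

## 5. DEPLOYMENT FOR HOT ITEM DETECTION

Once the hash function is fixed, each bucket of a HeavyGuardian table receives an i.i.d. stream. Section 4 therefore applies to each bucket that receives more than $\lambda$ distinct items, with rates and time measured within that bucket. We now ask whether the other guardians are as reliable as the king.

### 5.1 Decaying the Weakest Cell

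**THEOREM 5.** *Fix $\lambda\ge2$ and exponential decay. Take $n$ cold items of equal rate $q$, and $\lambda$ hot items of rate $p=n^{1/3}q$. As $n\to\infty$, the final bucket contains exactly one hot item with probability $1-o(1)$.*

PROOF. By Theorem 1 with $s=1$, the king is hot with probability at least $1-p$ for large $n$.

Let $H=\lceil2\log_b(1/q)\rceil$, and apply Lemma 5 to the hot items. Except with probability $O(n^{-1/3}\ln n)$, there are $\lambda-1$ cold residents with count at least $H$ at time $\sigma$. Since $d(H)/q\le q$, Lemmas 1(a) and 2(a) show that each of them stays forever with probability at least $1-2q$. $\square$

So the assumption of [1], that a bucket holds its $\lambda$ hottest items, can fail in $\lambda-1$ cells. It can do so even when those items are polynomially hotter than all the others.

### 5.2 Decaying a Random Cell

**THEOREM 6.** *Fix $\lambda$, exponential decay with base $b$, and $\rho>b$. In the random-cell variant, the following holds with probability $1-o(1)$ as $p\to0$, uniformly over distributions: every final resident $e_i$ and every final non-resident $e_j$ satisfy $p_i>p_j/\rho$.*

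PROOF. In a full bucket, every count now has $(1-\lambda p)/\lambda\le v\le1/\lambda$. The proofs of Lemmas 3 and 4 still apply, and Lemma 4 improves by replacing $\Phi(1/a)$ with $\Phi(1/(\lambda a))$.

If the conclusion fails, it fails for the non-resident $e_j$ of smallest index. All of $e_1,\dots,e_{j-1}$ are then resident, together with a colder item, so $j\le\lambda$. It suffices to treat each fixed $j\le\lambda$.

Put $a=p_j$, $x=1/(\lambda a)$ and $H=\lfloor\frac32\log_bx\rfloor$. Note that $x\ge1/(\lambda p)\to\infty$. Call an item *cold* if its rate is at most $a/\rho$.

The bucket fills in expected time at most $2\lambda$, so some resident is incremented before it fills with probability at most $2\lambda^2p$. We may therefore start from a full bucket with all counts $1$, and regard its residents as just admitted.

Let $\theta\le\infty$ be the first time that $e_j$ has count $H$. If $\theta<\infty$, then $e_j$ stays forever with probability $1-O(x^{-1/2})$, by Lemmas 1(a) and 2(a). It remains to bound the probability that a cold item is permanently admitted before $\theta$.

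In expectation, $e_j$ is admitted at most $\Phi(x)$ times. By Lemma 1(c) with $\mu=1/(2\lambda)$, each of its stays ends or reaches count $H$ within expected time $2\lambda bH$. This bounds the admissions before $\theta$ that occur while $e_j$ is resident. Adding the initial and the open admissions, the expected number of admissions before $\theta$ is at most

$$\lambda+\Phi(x)\,(2\lambda bH+1/a)=O(x\,\Phi(x)).$$

Choose $s>0$ with $b^{1+s}<\rho$. For small $p$, the count of a cold resident has $v/u\ge\rho(1-\lambda p)x\ge b^{1+s}x$. By Lemmas 1(b), 3 and 2(b), its admission is permanent with probability at most $x^{-1-s}/\Phi(x)$. The remaining probability is thus $O(x^{-s})=o(1)$. $\square$

On the distribution of Theorem 5, the variant therefore keeps all $\lambda$ hot items with probability $1-o(1)$.

## 6. COMPARISON WITH OTHER EVICTION RULES

In this section, we compare exponential decay with rules that may use timers, sequential tests, or any other computation.

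**DEFINITION 6.1.** *A single-ID rule with $m$ inherited states stores one ID, beginning with the first arrival. For each later arrival it learns only whether that arrival matches the stored ID. It may use unlimited memory and fresh randomness. At a non-matching arrival it may replace the stored ID by the arriving one. Its memory is then erased, except for a state in $\{1,\dots,m\}$ that it chooses. The rule is* forgetful *if $m=1$.*

*Let $T$ be nonincreasing. The rule* achieves ratio $\rho$ in time $T$ *if, on every distribution with sufficiently small $p$, it permanently admits an item of rate greater than $p/\rho$ within $T(p)$ arrivals with probability at least $1/3$.*

**THEOREM 7.** *If a single-ID rule with $m$ inherited states achieves ratio $\rho>1$ in time $T$, then as $p\to0$,*

$$\ln T(p)\ge\frac{\ln^2(1/p)}{2m\ln\rho}-O(\ln(1/p)).$$

*For $m=1$, one cell with exponential decay of base $\rho$ matches this bound up to the $O(\ln(1/p))$ term.*

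PROOF. Let $\pi_z(q)$ be the probability that an item of rate $q$, admitted in state $z$, is never evicted. It depends only on $z$ and $q$, because the rule then observes independent Bernoulli($q$) bits.

Let $q_j=\rho^{-j}$. Fix $j_0$ so that $q_{j_0}\le1/(6m)$ and the guarantee holds whenever $p\le q_{j_0}$. Take $n\ge j_0$ and put $t=T(q_n)$. For $j_0\le j\le n+1$, define

$$K_z(j)=\max\{1/t,\ \pi_z(q_j),\dots,\pi_z(q_{n+1})\}.$$

These numbers lie in $[1/t,1]$ and are nonincreasing in $j$. We show that at every $j$, one of them drops sharply.

Fix $j\in[j_0,n]$. For each state $z$, choose $r_z\in\{q_{j+1},\dots,q_{n+1}\}$ that maximizes $\pi_z$. Build a distribution with one item $e_1$ of rate $q_j$, and split the remaining mass equally among $m$ classes. Class $z$ consists of as many items of rate $r_z$ as fit, and at most one item of smaller rate. Only $e_1$ has rate greater than $q_j/\rho$.

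Condition on the past, on the decision to evict, and on the chosen state $z$. The new item is a draw from the distribution, conditioned to differ from the evicted item. So it has rate $r_z$ with probability at least $(1-q_j)/m-2r_z\ge1/(2m)$, and it is $e_1$ with probability at most $2q_j$. Both bounds also hold for the first admission.

Let $N_z$ be the expected number of admissions in state $z$ among the first $t$ arrivals. At most one admission is permanent, so $\sum_zN_z\pi_z(r_z)\le2m$. Also $\sum_zN_z\le t$. Together these give

$$\sum_zN_zK_z(j+1)\le2m+1\le3m.$$

Since $t\ge T(q_j)$, the guarantee gives

$$\frac13\le2q_j\sum_zN_z\pi_z(q_j)\le6m\,q_j\max_z\frac{K_z(j)}{K_z(j+1)}.$$

All these ratios are at least $1$, so their product over $z$ is at least $\rho^j/(18m)$. Multiplying over $j$, we get

$$t^m\ge\prod_z\frac{K_z(j_0)}{K_z(n+1)}\ge\prod_{j=j_0}^n\frac{\rho^j}{18m}.$$

Hence $m\ln t\ge\frac12n^2\ln\rho-O(n)$. For $n=\lfloor\log_\rho(1/p)\rfloor$ we have $T(p)\ge t$, which proves the lower bound.

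One cell with exponential decay of base $\rho$ is a forgetful rule. By Theorem 2, its final resident has rate greater than $p/\rho$ with probability at least $1/2-o(1)$. By Theorem 4(a), applied with any larger ratio, its permanent admission occurs within $T_\rho(p)\ln^2(1/p)$ arrivals with probability $1-o(1)$. It therefore achieves ratio $\rho$ in that time. $\square$

For any fixed $m$, the time is thus superpolynomial in $1/p$. We do not know whether the constant is tight for $m>1$. The theorem does not cover rules that store several IDs or inherit an unbounded count.

## 7. CONCLUSION

On i.i.d. streams whose largest rate tends to zero, the base of exponential decay is the factor by which the eventual king may fall short of the hottest item. A smaller base gives a better king but needs a longer stream. Among forgetful single-ID rules, exponential decay makes this trade optimally, up to a factor polynomial in $1/p$. Decaying the weakest cell gives the guarantee to one cell per bucket, and decaying a random cell gives it to all of them.
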